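# Minimax Rates for the Survival Function in Hazard Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In hazard regression, the conditional log-hazard function is a sum of terms, each depending on time and on at most $d$ covariates. Suppose the terms are $p$-smooth in the covariates and merely measurable in time. It is shown that the minimax $L_2$ rate for the conditional survival function is exactly $n^{-p/(2p+d)}$, as if the hazard did not depend on time. This holds for every $p>0$ and every hierarchical model, with no smoothness of the covariate or censoring distributions. The exact pointwise and $L_\infty$ rates are also found. They carry a power of $\log n$ determined by the largest number of disjoint interactions of order $d$, and this power falls in steps as smoothness in time is added. Asymptotically normal estimates are obtained at rates arbitrarily close to the optimal one.

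*AMS subject classifications.* Primary 62G05; secondary 62G20, 62N02.

*Key words and phrases.* Counting process; Functional ANOVA; Hyperbolic cross; Optimal rate of convergence; Time-varying effects.

## 1 Introduction

Consider a survival time $T$, a censoring time $C$ and a vector $\mathbf X$ of $M$ covariates, with $T$ and $C$ conditionally independent given $\mathbf X$. The data are $n$ independent copies of $(Y,\delta,\mathbf X)$, where $Y=\min(T,C)$ and $\delta=\operatorname{ind}(T\le C)$. Write $\lambda(t|\mathbf x)$ for the conditional hazard of $T$, and set
$$\phi=\log\lambda,\qquad H(t|\mathbf x)=\int_0^t\lambda(u|\mathbf x)\,du,\qquad S=\exp(-H).$$

Hazard regression [Kooperberg et al. (1995a)] avoids the curse of dimensionality by writing $\phi$ as a sum of functions of few variables. If every effect may change with time, the model is
$$\phi(t|\mathbf x)=\sum_{s\in\mathcal S}\phi_s(t|\mathbf x_s),\tag{1.1}$$
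where each $s$ is a set of at most $d$ covariates. (Time is not counted in $d$.) When the terms are $p$-smooth in all their arguments, the spline maximum likelihood estimate of $\phi$ converges in $L_2$ at the rate $n^{-p/(2p+d+1)}$ [Kooperberg et al. (1995b)], and the estimate of $S$ inherits this rate. Recent work on network models also derives its rate for $S$ from that for $\phi$ [Boulitsakis Logothetis et al. (2026)].

One expects, however, that time should cost nothing in the estimation of $S$. It costs nothing for the Kaplan–Meier estimate, for its local version [Beran (1981), Dabrowska (1989)] or in the linear hazard model of Aalen (1980). Low-dimensional rates are also available when time does not interact with the covariates [Huang et al. (2000), Linton et al. (2003)]. For the saturated model $d=M$, Truong and Stone (1996) proved that the spline estimate of $S$ attains the pointwise rate $n^{-p/(2p+M)}$ when $p>1+M/2$. They left unsaturated models open.

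The obstacle is that an unsaturated model is not preserved by integration over time. If the hazard alternates rapidly between $(1+b_1(x_1))(1+b_2(x_2))$ and $(1-b_1(x_1))(1-b_2(x_2))$, then $\phi$ is additive at every instant. Yet $H$ is close to $t[1+b_1(x_1)b_2(x_2)]$. Interactions of every order arise in this way, and without smoothness in time $\phi$ cannot be estimated with uniform consistency.

We show that the dimensionality reduction principle of Stone (1994) nevertheless holds for $S$, and that time is not one of the dimensions. In $L_2$ nothing is lost, not even a logarithm. At a point and in $L_\infty$ there can be a logarithmic loss, which we determine. The estimates are not maximum likelihood estimates, and they use the constants that define the model. Adaptation is not considered.

Several tools are borrowed. We use the bases of Alpert (1993), hyperbolic cross approximation [Dũng et al. (2018), Lin (2000)], Aalen's regression on the risk set, and the trace duality familiar from low-rank estimation [Koltchinskii et al. (2011)]. The principle that an analytic map can nearly preserve approximation rates appears in Cohen and DeVore (2016). Our bilinear correction is in the spirit of Bickel and Ritov (1988) and Robins et al. (2008), and lower bounds by mixing over small cells are used in Birgé and Massart (1995).

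Section 2 defines the estimates and states three theorems, which are proved in Sections 3–5. Section 6 constructs the weights on which all the estimates are based.

## 2 Statements of results

### 2.1 The model

Time ranges over $[0,1]$ and $\mathbf X$ over $\mathcal X=[0,1]^M$. Let $\mathcal S$ be a collection of nonempty subsets of $\{1,\dots,M\}$ that contains the singletons and every nonempty subset of each of its members. Let $d$ be the largest size of a member. Let $\nu$ be the largest number of pairwise disjoint members of size $d$.

Write $p=p_0+\beta$, where $p_0\ge0$ is an integer and $0<\beta\le1$. Let $\|f\|_{(p)}$ be the maximum of the sup norms of the derivatives of $f$ of order at most $p_0$ and the $\beta$-Hölder constants of those of order $p_0$. Fix $0<c_0<1$ and $B>0$.

**Condition 1** *The density $f_{\mathbf X}$ of $\mathbf X$ lies between $c_0$ and $1/c_0$, and $P(C\ge1\mid\mathbf X=\mathbf x)\ge c_0$ on $\mathcal X$.*

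**Condition 2** *Equation (1.1) holds with measurable $\phi_s$, and $\|\phi_s(t|\cdot)\|_{(p)}\le B$ for all $s$ and $t$.*

Let $\mathcal P_0$ be the set of distributions satisfying these conditions. For $0<q\le1$, let $\mathcal P_q$ be the subset that also satisfies the following.

**Condition 3** $|\phi(t|\mathbf x)-\phi(u|\mathbf x)|\le B|t-u|^q$ *for all $t$, $u$ and $\mathbf x$.*

Set
$$r=\frac p{2p+d},\qquad a=\frac pd,\qquad L=\log n,$$
and note that $a(1-2r)=r$. The symbol $\lesssim$ denotes an inequality up to a constant that does not depend on $n$ or on the distribution, and $\sim$ denotes such inequalities in both directions. Throughout, $n$ is large. Norms and inner products on $\mathcal X$ refer to Lebesgue measure. An estimate $\widehat H$ gives the estimate $\widehat S=\exp(-\max(\widehat H,0))$, whose error is at most $\min(1,|\widehat H-H|)$.

### 2.2 Piecewise polynomials and weights

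Let $P_j$ be the orthogonal projection of $L_2[0,1]$ onto the functions that are polynomials of degree at most $D=p_0\,\#\mathcal S$ on each dyadic interval of length $2^{-j}$, and let $P_{-1}=0$. For a vector $l=(l_1,\dots,l_M)$ of nonnegative integers, set
$$|l|=\sum_vl_v,\qquad \operatorname{supp}l=\{v:l_v>0\},\qquad\Delta_l=\bigotimes_v\,(P_{l_v}-P_{l_v-1}).$$
The $\Delta_l$ are mutually orthogonal projections of rank $\sim2^{|l|}$. The kernel $\Delta_l(\mathbf x,\cdot)$ is $O(2^{|l|})$ and is supported in a dyadic box of volume between $2^{-|l|}$ and $2^{M-|l|}$. Hence $\|\Delta_lf\|_\infty\lesssim\|f\|_\infty$.

Set $K=\lfloor(1-r)\log_2n\rfloor$ and $\Pi=\sum_{|l|\le K}\Delta_l$, and let $G$ be the range of $\Pi$. Call $w_1,\dots,w_n\in G$ *admissible weights* if, for all $g\in G$,
$$n^{-1}\sum_ig(\mathbf X_i)w_i=g,\tag{2.1}$$
$$n^{-1}\sum_i\langle w_i,g\rangle^2\le c_1\|g\|_2^2,\tag{2.2}$$
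$$\Big\|n^{-1}\sum_i|w_i|\Big\|_\infty\le L^{c_1},\qquad\max_i\|w_i\|_1\le L^{c_1}.\tag{2.3}$$
The constant $c_1$ is that of Lemma 3. These constraints are closed and convex.

Set $Z_i(t)=\operatorname{ind}(Y_i\ge t)$ and $N_i(t)=\operatorname{ind}(Y_i\le t,\delta_i=1)$. Among the admissible weights that vanish whenever $Z_i(t)=0$, let $(w_i(t))$ minimize $\sum_i\|w_i\|_2^2$. If there are none, set all $w_i(t)=0$. Our estimates are built from the $G$-valued process
$$A(t)=n^{-1}\sum_i\int_0^tw_i(u)\,dN_i(u).\tag{2.4}$$

### 2.3 The $L_2$ rate

Let $\mathcal K_l$ be the closed convex hull of $0$ and the functions $\Delta_l\exp\sum_sf_s(\mathbf x_s)$ with $\|f_s\|_{(p)}\le B$. Let $\widehat H(t|\cdot)$ be the sum over $|l|\le K$ of the point of $\mathcal K_l$ nearest to $\Delta_lA(t)$. This estimate attains the following rate.

**Theorem 1** *For $p>0$ and $0\le q\le1$,*
$$\inf_{\widehat S}\sup_{\mathcal P_q}E\sup_t\|\widehat S(t|\cdot)-S(t|\cdot)\|_2\sim n^{-p/(2p+d)}.\tag{2.5}$$

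### 2.4 Pointwise and $L_\infty$ rates

Set
$$\kappa=\max\{j\in\{1,\dots,\nu\}:\ j=1\text{ or }jq<r\}.$$
Thus $\kappa=\nu$ when $q=0$, and $\kappa=1$ when $q\ge r/2$.

**Theorem 2** *Let $p>0$, $0\le q\le1$, $q\ne r/2$ and $\mathbf x\in\mathcal X$. Then*
$$\inf_{\widehat S}\sup_{\mathcal P_q}E\sup_t|\widehat S(t|\mathbf x)-S(t|\mathbf x)|\sim n^{-r}(\log n)^{(\kappa-1)(1-r)},\tag{2.6}$$
$$\inf_{\widehat S}\sup_{\mathcal P_q}E\sup_t\|\widehat S(t|\cdot)-S(t|\cdot)\|_\infty\sim\Big(\frac{\log n}n\Big)^r(\log n)^{(\kappa-1)(1-r)}.\tag{2.7}$$
*For $q=r/2$ the lower bounds hold, and the upper bounds hold up to a power of $\log\log n$.*

The lower bounds in both theorems hold at any fixed $t>0$, and for any known distribution of $(\mathbf X,C)$ satisfying Condition 1.

For example, let $\phi=\sum_v\phi_v(t|x_v)$ and $p=2$. The $L_2$ rate for $S$ is $n^{-2/5}$, whereas the rate inherited from a smooth $\phi$ is $n^{-1/3}$. The pointwise rate is $n^{-2/5}(\log n)^{3(M-1)/5}$ for $q=0$, and it is $n^{-2/5}$ for $q>1/5$. In a model whose interactions of order $d$ all share a covariate, $\nu=1$ and arbitrary dependence on time costs nothing in any of the three losses.

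REMARK. If the terms are jointly $p$-smooth in time and the covariates, as in Truong and Stone (1996), then Condition 3 holds with $q=\min(p,1)>r/2$. The rates are then $n^{-r}$, $n^{-r}$ and $(n^{-1}\log n)^r$, for every $p>0$. The lower bounds of these orders use hazards that are constant in time. Hence these rates, and Theorem 1, also apply when only some terms of (1.1) may depend on time.

### 2.5 Asymptotic distributions

A vector $m=(m_s)_{s\in\mathcal S}$ of nonnegative integers is said to *cover* $l$ if $l_v\le\bar m_v:=\max_{s\ni v}m_s$ for all $v$. Its *excess* is $d|m|-|l|$, where $|m|=\sum_sm_s$. Let $e(l)$ be the least excess of a cover of $l$, and for real $k\ge1$ set
$$\Lambda_k=\{l:|l|+e(l)/2\le k\},\qquad Q_k=\sum_{l\in\Lambda_k}\Delta_l.$$

Fix $t>0$ and $\mathbf x$. Let $2^k=\omega_n^2(nL^{\nu-1})^{1-2r}$, where $\omega_n\to\infty$ and $\omega_n\le L$. Form $J=\lfloor L\rfloor$ disjoint subsamples of size $\lfloor n/J\rfloor$, and let $H_j$ be the value of $Q_kA(t)$ at $\mathbf x$, with $A$ computed from the $j$th subsample. Set
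$$\widehat H=J^{-1}\sum_jH_j,\qquad\mathrm{SE}^2=\frac1{J(J-1)}\sum_j(H_j-\widehat H)^2.$$

**Theorem 3** *Uniformly over $\mathcal P_0$,*
$$\frac{\widehat H-H(t|\mathbf x)}{\mathrm{SE}}\xrightarrow{d}N(0,1),\qquad\frac{\widehat S-S(t|\mathbf x)}{\widehat S\,\mathrm{SE}}\xrightarrow{d}N(0,1),$$
*and $\mathrm{SE}=O_p(\omega_nn^{-r}L^{(\nu-1)(1-r)})$.*

The resulting confidence intervals are for the true survival function. Their length exceeds the optimal rate (2.6) by a factor that may grow as slowly as desired.

## 3 Proof of Theorem 1

We begin with three lemmas that are used in all the proofs.

Let $F\subset\mathcal S$. An *assignment* sends each $v\in\operatorname{supp}l$ to a member of $F$ containing $v$. Given an assignment, let $\mu_s$ be the largest $l_v$ with $v$ sent to $s$, or $0$ if there is none.

**Lemma 1** *Let $f_s$ be functions of $\mathbf x_s$ with $\|f_s\|_{(p)}\lesssim1$. Then*
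$$\Big\|\Delta_l\prod_{s\in F}f_s\Big\|_\infty\lesssim\sum_{\rm assignments}\ \prod_{s\in F}\min\big(\|f_s\|_\infty^{1/2},2^{-p\mu_s}\big).\tag{3.1}$$
*In particular,*
$$\Big\|\Delta_l\prod_{s\in\mathcal S}f_s\Big\|_\infty\lesssim2^{-a(|l|+e(l))}.\tag{3.2}$$

**Proof.** Project $f_s$ onto the piecewise polynomials of degree $p_0$ on dyadic cubes of side $2^{-j}$, and take successive differences. By Taylor's theorem this gives
$$f_s=\sum_{j\ge0}f_{s,j},\qquad\|f_{s,j}\|_\infty\lesssim\min(\|f_s\|_\infty,2^{-pj}).\tag{3.3}$$
As a function of $x_v$, the product $\prod_Ff_{s,m_s}$ is a piecewise polynomial of degree at most $D$ at level $\max\{m_s:v\in s\in F\}$. It is therefore annihilated by $\Delta_l$ unless, for some assignment, $m_s\ge\mu_s$ for all $s\in F$. Since
$$\sum_{j\ge\mu}\min(\eta,2^{-pj})\lesssim\min(\eta^{1/2},2^{-p\mu}),$$
we obtain (3.1). If $F=\mathcal S$, each vector $(\mu_s)$ covers $l$, so $p\sum_s\mu_s\ge a(|l|+e(l))$. This proves (3.2). ∎

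For $1\le j<\nu$, set $\mathcal I_j=\{l:\#\operatorname{supp}l<d(j+1)\}$. Let $\mathcal I_\nu$ be the set of all $l$.

**Lemma 2** (i) *If $m$ covers $l$ with excess $e$, then $0\le\bar m_v-l_v\le e$ for all $v$, and the sets $s$ with $m_s>e$ are disjoint and of size $d$.*

(ii) *For $1\le j\le\nu$ and $k\ge1$,*
$$\sum_{l\in\mathcal I_j\cap\Lambda_k}2^{|l|}\lesssim2^kk^{j-1},\qquad\sum_{l\in\mathcal I_j\setminus\Lambda_k}2^{-a(|l|+e(l))}\lesssim2^{-ak}k^{j-1}.\tag{3.4}$$

**Proof.** List the sets in decreasing order of $m_s$, and let $n_s$ be the number of elements of $s$ that lie in no earlier set. Then $\sum_v\bar m_v=\sum_sn_sm_s$, so
$$e=\sum_s(d-n_s)m_s+\sum_v(\bar m_v-l_v).$$
Every term is a nonnegative integer, and (i) follows.

Now let $l\in\mathcal I_j$ have $|l|=i$ and $e(l)=e$, and take a cover $m$ of excess $e$. By (i), the sets with $m_s>e$ lie in $\operatorname{supp}l$, so there are at most $j$ of them. Also $|m|=(i+e)/d$. Hence there are $O((e+1)^{\#\mathcal S}(i+e+1)^{j-1})$ possible $m$, and each serves at most $(e+1)^M$ vectors $l$. Consequently, for each $\theta>0$,
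$$\sum_{l\in\mathcal I_j,\ |l|=i}2^{-\theta e(l)}\lesssim(i+1)^{j-1}.\tag{3.5}$$
If $l\in\Lambda_k$, then $|l|\le k-(k-|l|)/2-e(l)/4$. If $l\notin\Lambda_k$, then
$$|l|+e(l)\ge k+\big|k-|l|\big|/2+e(l)/4.\tag{3.6}$$
Summing over $|l|$ with the help of (3.5) gives (3.4). ∎

A bound is said to hold *with high probability* if, for every $b$, it fails with probability $O(n^{-b})$. Its implied constant may depend on $b$.

**Lemma 3** *There is a constant $c_1$ such that the following event $\Omega_n$ has high probability: there are admissible weights that vanish whenever $Z_i(1)=0$.*

The proof is in Section 6. Since the risk sets decrease, on $\Omega_n$ the weights $w_i(t)$ satisfy (2.1) for every $t$. They always satisfy (2.2) and (2.3).

Use the filtration generated by all the $(\mathbf X_i,C_i)$ and the past of the $N_i$. The weights are predictable. The processes $M_i(t)=N_i(t)-\int_0^tZ_i(u)\lambda(u|\mathbf X_i)\,du$ are martingales without common jumps [Andersen et al. (1993)]. Thus
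$$A(t)=H(t|\cdot)+\int_0^t\rho_u\,du+\xi(t),\qquad\xi(t)=n^{-1}\sum_i\int_0^tw_i(u)\,dM_i(u),\tag{3.7}$$
where $\rho_u=n^{-1}\sum_i\lambda(u|\mathbf X_i)w_i(u)-\lambda(u|\cdot)$. By (3.2),
$$\|\lambda(u|\cdot)-\Pi\lambda(u|\cdot)\|_\infty\lesssim2^{-aK}K^M\lesssim n^{-r-ar}L^M.$$
It now follows from (2.1) and (2.3) that
$$\sup_u\|\rho_u\|_\infty\le\epsilon_n:=n^{-r-ar/2}\quad\text{on }\Omega_n.\tag{3.8}$$

Fix $l$ and $s$. The range of $\Delta_l$ is the tensor product of a space of functions of $\mathbf x_s$ and a space of functions of the other variables. Let $n_1$ and $n_2$ be their dimensions. In orthonormal bases, $\Delta_l\xi(t)$ is an $n_1\times n_2$ matrix $\Xi(t)$. For matrices, let $\|\cdot\|_b$ be the $\ell_b$ norm of the singular values.

**Lemma 4** $E\sup_t\|\Xi(t)\|_2^2\lesssim n_1n_2/n$ *and* $E\sup_t\|\Xi(t)\|_4^4\lesssim n_1n_2(n_1+n_2)/n^2$.

**Proof.** Let $W_i$ be the matrix of $\Delta_lw_i(u)/n$. By (2.2), $\sum_i\langle W_i,\Gamma\rangle^2\le c_1\|\Gamma\|_2^2/n$ for every matrix $\Gamma$. Take $\Gamma$ with a single nonzero column, then with a single nonzero row, and finally $\Gamma=W_i$. This gives
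$$\sum_iW_iW_i^\top\le\frac{c_1n_2}n\mathbf I,\qquad\sum_iW_i^\top W_i\le\frac{c_1n_1}n\mathbf I,\qquad\|W_i\|_2^2\le\frac{c_1}n.$$
In particular $\sum_i\|W_i\|_2^2\lesssim n_1n_2/n$, so $E\|\Xi(t)\|_2^2\lesssim n_1n_2/n$.

Set $\Psi(\Xi)=\|\Xi\Xi^\top\|_2^2=\|\Xi\|_4^4$. Expanding the square shows that
$$\Psi(\Xi+W)-\Psi(\Xi)-\Psi'(\Xi)W\le2\|\Xi^\top W\|_2^2+8\|\Xi W^\top\|_2^2+2\|W\|_2^4.$$
The intensities are bounded, so the change of variables formula yields
$$E\Psi(\Xi(1))\lesssim\frac{n_1+n_2}n\int_0^1E\|\Xi(u)\|_2^2\,du+\frac{n_1n_2}{n^2}.$$
Doob's inequality completes the proof. ∎

### Proof of the upper bound in (2.5)

Projection onto a convex set is a contraction. By (3.8), removing the term $\int\rho_u\,du$ from (3.7) changes $\widehat H$ by at most $\epsilon_n$ in $L_2$ on $\Omega_n$. Also $\|H-\Pi H\|_2\le\epsilon_n$. It therefore suffices to prove that $\sum_{|l|\le K}R_l\lesssim n^{-2r}$, where
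$$R_l=E\sup_t\|h_l(t)-\Delta_lH(t|\cdot)\|_2^2$$
and $h_l$ is the projection of $\Delta_lH+\Delta_l\xi$ onto $\mathcal K_l$.

Let $|l|=k$, $u_k=2^{-ak}$ and $v_k=(2^k/n)^{1/2}$. Since $\Delta_lH\in\mathcal K_l$, we have $\|h_l-\Delta_lH\|_2^2\le\langle\Delta_l\xi,h_l-\Delta_lH\rangle$. Together with (3.2) and Lemma 4, this gives
$$R_l\lesssim\min\Big(u_k^2,\ v_k^2,\ E\sup_t\sup_{f\in\mathcal K_l}|\langle\xi(t),f\rangle|\Big).\tag{3.9}$$
In the last supremum it is enough to take $f=\Delta_l\prod_sf_s$ with $\|f_s\|_{(p)}\lesssim1$. By (3.3), such an $f$ is the sum of the functions $f_m=\Delta_l\prod_sf_{s,m_s}$ over the covers $m$ of $l$. If $m$ has excess $e$, then $\|f_m\|_2\lesssim2^{-p|m|}=u_k2^{-ae}$.

The key point is that $f_m$ has low rank. Let $m_s$ be the largest entry of $m$ and $b$ the second largest ($b=0$ if $\#\mathcal S=1$). Form matrices with respect to this $s$. By Lemma 2(i), every other set $s'$ that meets $s$ has $m_{s'}\le e$. Thus $\prod_{s'\ne s}f_{s',m_{s'}}$, as a function of $\mathbf x_s$, lies in a fixed space of dimension $O(2^{de})$. Since $\Delta_l$ is a tensor product, the matrix of $f_m$ has rank $O(2^{de})$. Moreover,
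$$n_1\gtrsim2^{m_s-e}\ge2^{b-e},\qquad n_2\gtrsim2^{k-dm_s}\ge2^{b-e}.$$
Lemma 4 therefore gives $E\sup_t\|\Xi\|_4\lesssim v_k2^{(e-b)/4}$. By Hölder's inequality for singular values,
$$|\langle\xi,f_m\rangle|\lesssim\|f_m\|_2\min\big(\|\Xi\|_2,\ 2^{de/4}\|\Xi\|_4\big).$$
The contribution of $m$ to the last term in (3.9) is thus at most a constant times
$$u_kv_k2^{-ae}\min\big(1,2^{((d+1)e-b)/4}\big)\le u_kv_k2^{-c(e+b)}$$
for some $c>0$. Here we used $\min(1,z)\le z^\theta$ with $\theta$ small.

Let $\gamma_l$ be the sum of $2^{-c(e+b)}$ over the covers of $l$. Given $k$, $e$ and $b$, the total $|m|$ is determined, so there are $O((b+1)^{\#\mathcal S}(e+1)^M)$ pairs $(l,m)$. Hence $\sum_{|l|=k}\gamma_l^\theta\lesssim1$ for each $\theta\in(0,1]$. Taking a geometric mean in (3.9), we get
$$\sum_{|l|=k}R_l\lesssim(u_kv_k)^\theta\min(u_k,v_k)^{2-2\theta}.$$
At $k_*=(1-2r)\log_2n$ we have $u_{k_*}=v_{k_*}=n^{-r}$. For small $\theta$, the right side is at most $n^{-2r}2^{-c'|k-k_*|}$ with $c'>0$. Summing over $k$ gives the upper bound.

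### Proof of the lower bound in (2.5)

Take $\phi(t|\mathbf x)=f(\mathbf x_s)$, where $\#s=d$ and $\|f\|_{(p)}\le B$. Here and in Section 4, the distribution of $(\mathbf X,C)$ is fixed and the hazard after time 1 equals 1. The Kullback–Leibler divergence between the samples corresponding to $f$ and $f'$ is
$$nE\int_0^1Z_1\,[\lambda\log(\lambda/\lambda')-\lambda+\lambda']\,du\lesssim n\|f-f'\|_2^2.$$
For fixed $t>0$ we also have $|S-S'|\sim|f-f'|$ pointwise. These are the only properties used in the standard lower bounds for regression on $d$ variables [Stone (1980, 1982); Tsybakov (2009), Sections 2.5 and 2.6]. Those arguments give $n^{-r}$ in $L_2$ and at a point, and $(L/n)^r$ in $L_\infty$. This proves Theorem 1, and also the lower bounds in Theorem 2 when $\kappa=1$.

## 4 Proof of Theorem 2

Set $\ell=1$ for (2.6) and $\ell=L$ for (2.7). The asserted rate is $r_n=(\ell/n)^rL^{(\kappa-1)(1-r)}$.

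For the upper bound in (2.7), it suffices to estimate $H$ on a grid in $\mathcal X$ of mesh $n^{-1/\min(p,1)}$ and to use the nearest grid point elsewhere. The grid has polynomially many points, so bounds that hold with high probability at each point hold simultaneously.

We use the following inequality [van de Geer (1995), Lemma 2.1]. If a martingale $U$ starts at zero and has jumps bounded by $b$, then
$$P\Big(\sup_{t\le1}|U(t)|\ge z,\ \langle U\rangle(1)\le V\Big)\le2\exp\Big(-\frac{z^2}{2(V+bz)}\Big).\tag{4.1}$$
So, on $\{\langle U\rangle(1)\le V\}$, we have $\sup|U|\lesssim\sqrt{VL}+bL$ with high probability.

Let $\Lambda$ be a set of indices with $|l|\le K$. By (2.2) and (2.3), the martingale $U(t)=\sum_{l\in\Lambda}\Delta_l\xi(t)(\mathbf x)$ satisfies
$$\frac{d\langle U\rangle}{dt}\lesssim n^{-1}\sum_{l\in\Lambda}2^{|l|},\qquad|\text{jumps of }U|\lesssim n^{-1}L^{c_1}\sum_{l\in\Lambda}2^{|l|}.\tag{4.2}$$

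For the upper bounds, define $k$ by $2^k=(nL^{\kappa-1}/\ell)^{1-2r}$. Then
$$2^{-ak}k^{\kappa-1}\sim(\ell\,2^kk^{\kappa-1}/n)^{1/2}\sim r_n.\tag{4.3}$$

### Proof of the upper bounds when $\kappa=\nu$

Take $\widehat H(t|\cdot)=Q_kA(t)$. By (3.7), the error is
$$(Q_kH-H)+Q_k\int_0^t\rho_u\,du+Q_k\xi.$$
The first term is $O(r_n)$ by (3.2), (3.4) and (4.3). The second is $O(L^M\epsilon_n)$ on $\Omega_n$. For the third, use (3.4) and (4.2), with Doob's inequality if $\ell=1$ and with (4.1) if $\ell=L$. The jumps are at most $n^{-2r}L^{O(1)}$ and are negligible. This proves the upper bounds, including those for $q=0$.

### Proof of the upper bounds when $\kappa<\nu$

Now $(\kappa+1)q\ge r$. The plan is to recover the components of $H$ that involve many covariates as products of components that involve fewer.

Apply the estimate for $\mathcal P_0$ to half of the sample. With high probability it is uniformly within $n^{-r/2}$ of $H$. From a countable dense set of functions satisfying Conditions 2 and 3, choose the first $\widetilde\phi$ whose cumulative hazard is within $2n^{-r/2}$ of this estimate. If there is none, take $\widetilde\phi=0$. Set $\widetilde\lambda=\exp\widetilde\phi$. Averaging $\lambda-\widetilde\lambda$ over time intervals of length $n^{-r/4}$ shows that, with high probability,
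$$\|\phi-\widetilde\phi\|_\infty\lesssim\eta:=n^{-qr/4}.$$
Condition on a first half for which this holds. From now on use only the second half, and let $n$ denote its size.

Set $\psi=\phi-\widetilde\phi$ and $\psi_s(t|\mathbf x_s)=\sum_{s'\subset s}(-1)^{\#(s\setminus s')}\psi(t|\mathbf x_{s'},\mathbf 0)$. These functions sum to $\psi$, and they vanish for nonempty $s\notin\mathcal S$. Absorb $\psi_\emptyset$ into one of the others and set $b_s=\exp\psi_s-1$. Then
$$g_t:=\frac{\lambda(t|\cdot)}{\widetilde\lambda(t|\cdot)}=\prod_{s\in\mathcal S}(1+b_s),\qquad\|b_s\|_{(p)}\lesssim1,\qquad\|b_s\|_\infty\lesssim\eta.$$
Also $\|g_t-g_u\|_\infty\lesssim|t-u|^q$.

For $l\ne0$, let $\mu(l)$ be its smallest positive entry, and fix a position $v_l$ where it occurs. Set
$$\mathcal S_l=\{s\in\mathcal S:\#s=d,\ v_l\in s\subset\operatorname{supp}l\}.$$
Let $l^s$ equal $l$ on $s$ and zero elsewhere.

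**Lemma 5** *If $\#\operatorname{supp}l>d$ and $|t-u|\le2h$, then*
$$\Big\|\Delta_lg_t-\sum_{s\in\mathcal S_l}\Delta_{l^s}g_u\cdot\Delta_{l-l^s}g_t\Big\|_\infty\lesssim2^{-a|l|}\Big[\eta^{1/(2d)}+\big(h^q2^{p\mu(l)}\big)^{1/d}\Big].$$

**Proof.** For any $l\ne0$, write $\Delta_lg_t=\sum_{F\subset\mathcal S}\Delta_l\prod_Fb_s$. Let $D_l$ be the part of this sum in which $F$ partitions $\operatorname{supp}l$ into sets of size $d$. For such $F$ we have $\Delta_l\prod_Fb_s=\prod_F\Delta_{l^s}b_s$.

For every other $F$, apply (3.1). Given an assignment, let $\sigma_s$ be the sum of the $l_v$ with $v$ sent to $s$. Always $2^{-p\mu_s}\le2^{-a\sigma_s}$. Since $F$ is not a partition of the stated kind, some $s\in F$ receives fewer than $d$ elements. For this $s$ we have $\sigma_s\le(d-1)\mu_s$, so
$$\min(\eta^{1/2},2^{-p\mu_s})\le\eta^{1/(2d)}2^{-a(d-1)\mu_s}\le\eta^{1/(2d)}2^{-a\sigma_s}.$$
Hence $\|\Delta_lg_t-D_l\|_\infty\lesssim\eta^{1/(2d)}2^{-a|l|}$. If $\#\operatorname{supp}l>d$, sorting the partitions by the set containing $v_l$ gives $D_l=\sum_{s\in\mathcal S_l}D_{l^s}D_{l-l^s}$. Together with (3.2), this proves the lemma for $u=t$.

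Finally, let $s\in\mathcal S_l$ and $\mu'=\max_{v\in s}l_v$, so that $|l^s|\le\mu(l)+(d-1)\mu'$. By (3.1),
$$\|\Delta_{l^s}(g_t-g_u)\|_\infty\lesssim\min(h^q,2^{-p\mu'})\le h^{q/d}2^{-a(d-1)\mu'}\le\big(h^q2^{p\mu(l)}\big)^{1/d}2^{-a|l^s|}.$$
Multiplying by $\|\Delta_{l-l^s}g_t\|_\infty\lesssim2^{-a|l-l^s|}$ completes the proof. ∎

Call $l$ *critical* if $\big||l|-k\big|\le c_2\log_2L$. By (3.6), we can fix $c_2$ so large that all the noncritical indices together contribute $O(2^k)$ and $O(2^{-ak})$ to sums of the two kinds in (3.4). For critical $l$, both $2^{-a|l|}$ and $(2^{|l|}/n)^{1/2}$ are at most $n^{-r}L^{O(1)}$.

Let $c_3$ be a large constant. The exponents written $O(1)$ below do not depend on it. Set $h=1/\lfloor nL^{-c_3}\rfloor$, define $\mu_0$ by $2^{p\mu_0}=n^qL^{-2c_3}$, and let
$$\mathcal L=\{l\text{ critical}:\ l\notin\mathcal I_\kappa,\ \mu(l)\le\mu_0\}.$$

A critical index outside $\mathcal I_\kappa\cup\mathcal L$ has at least $d(\kappa+1)$ positive entries, all exceeding $\mu_0$. Now
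$$d(\kappa+1)\mu_0-k=a^{-1}[(\kappa+1)q-r]\log_2n+O(\log L).$$
So there are no such indices if $(\kappa+1)q>r$, and there are $O((\log L)^M)$ of them if $(\kappa+1)q=r$. Each contributes at most $2^k$ or $2^{-ak}$ to the two sums. By Lemma 2,
$$\sum_{l\in\Lambda_k\setminus\mathcal L}2^{|l|}\lesssim2^kk^{\kappa-1},\qquad\sum_{l\notin\Lambda_k\cup\mathcal L}2^{-a(|l|+e(l))}\lesssim2^{-ak}k^{\kappa-1}.\tag{4.4}$$
The only exception is $\kappa=1$, $q=r/2$, where a factor $(\log L)^M$ must be inserted.

Redefine $A$ by using $dN_i(u)/\widetilde\lambda(u|\mathbf X_i)$ in (2.4). Then (3.7), (3.8) and (4.2) hold with $g$ in place of $\lambda$ and $dM_i/\widetilde\lambda$ in place of $dM_i$. Fix $\mathbf x$ and write $A_l(t)=\Delta_lA(t)(\mathbf x)$. Let $I_j=((j-1)h,jh]$. Define a predictable process $\alpha_l$ to be $0$ on $I_1$, and on $I_j$ to be $h^{-1}$ times the increment of $A_l$ over $I_{j-1}$. The estimate is
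$$\widehat H(t|\mathbf x)=\int_0^t\widetilde\lambda(u|\mathbf x)\Big[\sum_{l\in\Lambda_k\setminus\mathcal L}dA_l(u)+\sum_{l\in\mathcal L}\sum_{s\in\mathcal S_l}\alpha_{l^s}(u)\,dA_{l-l^s}(u)\Big].\tag{4.5}$$
The target is $H(t|\mathbf x)=\sum_l\int_0^t\widetilde\lambda\,\Delta_lg_u\,du$. By (4.4) and the argument for $\kappa=\nu$, the indices outside $\mathcal L$ contribute an error of order $r_n$. It remains to show that those in $\mathcal L$ contribute $O(n^{-r})$, uniformly in $t$, with high probability.

Fix $l\in\mathcal L$ and $s\in\mathcal S_l$, and set $l'=l^s$ and $l''=l-l^s$. Following (3.7), write
$$dA_{l'}=(g'+\rho')\,du+d\xi',\qquad dA_{l''}=(g''+\rho'')\,du+d\xi''.$$
The functions $g'$ and $g''$ are nonrandom. They are $O(\eta)$ because $\Delta_{l'}$ and $\Delta_{l''}$ annihilate constants. On $\Omega_n$, $\rho'$ and $\rho''$ are $O(\epsilon_n)$. Write $\alpha=\alpha_{l'}=\bar g'+\bar\rho'+\bar\xi'$ for the corresponding decomposition.

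By (2.3), the total variation of $A_{l'}$ has compensator $O(L^{c_1})$ and jumps at most 1. By (4.1), with high probability,
$$\int_0^1|\alpha|\,du\le L^{O(1)}.$$
Applying (4.1) and (4.2) on each $I_j$, and using $nh\sim L^{c_3}$, we also get
$$\sup|\alpha|\lesssim\eta+\epsilon_n+\Big(\frac{2^{|l'|}L}{nh}\Big)^{1/2}+\frac{2^{|l'|}L^{c_1+1}}{nh}\le2^{|l'|}L^{O(1)-c_3/2}.$$
Therefore $\int\alpha^2\,du\le2^{|l'|}L^{O(1)-c_3/2}$. Now decompose
$$\int_0^t\widetilde\lambda\alpha\,dA_{l''}=\int_0^t\widetilde\lambda\alpha\,d\xi''+\int_0^t\widetilde\lambda(\alpha\rho''+\bar\rho'g'')\,du+\int_0^t\widetilde\lambda\bar\xi'g''\,du+\int_0^t\widetilde\lambda\bar g'g''\,du.$$

In the first term, truncate $\alpha$ at the bound just found. The result is a martingale with jumps at most $n^{-2r}L^{O(1)}$. With high probability its predictable variation is at most $n^{-2r}L^{O(1)-c_3/2}$. By (4.1), the term is at most $n^{-r}L^{O(1)-c_3/4}$.

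The second term is at most $\epsilon_nL^{O(1)}$.

At multiples of $h$, the third term is the integral with respect to $\xi'$ of a nonrandom step function that is $O(\eta)$. An incomplete interval adds $O(\eta\sup|\xi'|)$. By (4.1), the term is at most $\eta n^{-r}L^{O(1)}$.

For the fourth term, note that $h^q2^{p\mu(l)}\lesssim L^{-c_3}$. By Lemma 5, its sum over $s\in\mathcal S_l$ differs from $\int_0^t\widetilde\lambda\,\Delta_lg_u\,du$ by at most $n^{-r}L^{O(1)-c_3/d}+O(h)$.

There are $O(L^M)$ pairs $(l,s)$. Taking $c_3$ large completes the proof of the upper bounds.

### Proof of the lower bounds when $\kappa\ge2$

Here $\kappa q<r$. We construct hazards whose factors fluctuate rapidly in time, with phases that couple many scales.

Choose disjoint $s_1,\dots,s_\kappa\in\mathcal S$ of size $d$. Fix $\varepsilon\in(0,1)$ such that
$$(1+\varepsilon)q<(1-\varepsilon)r/\kappa,\qquad(1+\varepsilon)(1-2r)<1.$$
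Now let $k$ be an integer with $2^{(2p+d)k}\sim nL^{\kappa-1}/\ell$, so that $2^{-pk}k^{\kappa-1}\sim r_n$. Let $\mathcal J$ be the set of integers within $\varepsilon k/\kappa$ of $k/\kappa$.

If $\ell=1$, let $\mathcal Z$ consist of the given point. If $\ell=L$, let $\mathcal Z$ be a maximal set of points on the diagonal of $\mathcal X$ with coordinates spaced $3\cdot2^{-\min\mathcal J}$ apart. In that case $\log\#\mathcal Z\sim L$.

Let $\psi:\mathbf R^d\to[0,1]$ be smooth, equal to 1 on $[-1/2,1/2]^d$ and equal to 0 outside $(-1,1)^d$. For $z\in\mathcal Z$, $1\le\tau\le\kappa$ and $j\in\mathcal J$, set $\psi_{z\tau j}(\mathbf x)=\psi(2^j(\mathbf x-z)_{s_\tau})$. For angles $\theta=(\theta_{z0},\dots,\theta_{z\kappa})_{z\in\mathcal Z}$ and a small constant $\zeta>0$, set
$$b_\tau(\mathbf x;\theta)=\zeta\sum_{z\in\mathcal Z}\sum_{j\in\mathcal J}2^{-pj}\cos(j\theta_{z0}+\theta_{z\tau})\,\psi_{z\tau j}(\mathbf x).$$
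Then $\|b_\tau\|_{(p)}\lesssim\zeta$. For $\beta<1$ this follows from $\sum_j2^{-\beta j}\min(1,2^jy)\lesssim y^\beta$. For $\beta=1$ it holds because the derivatives of order $p$ of different terms are nonzero on disjoint sets.

Divide $[0,1]$ into cells of length $h=1/\lceil n^{1+\varepsilon}\rceil$, and let $\chi(t)=\sin^2(\pi t/h)$. Using a separate $\theta$ in each cell, set
$$\lambda_\theta(t|\mathbf x)=\exp(B/2)\prod_{\tau=1}^\kappa[1+\chi(t)b_\tau(\mathbf x;\theta)].$$
We have $\|b_\tau\|_\infty\lesssim2^{-p(1-\varepsilon)k/\kappa}=o(h^q)$, and $\chi$ vanishes at the ends of the cells. Thus, for small $\zeta$, every such hazard gives a distribution in $\mathcal P_q$, and $1\le\lambda_\theta\lesssim1$.

Let $\pi_0$ be the uniform distribution of $\theta$. Let $\pi_z$ have density $1+\cos\Theta_z$ with respect to $\pi_0$, where $\Theta_z=k\theta_{z0}+\sum_{\tau\ge1}\theta_{z\tau}$. Draw $\theta$ independently in the different cells, and let $\mathbb P_0$ and $\mathbb P_z$ be the resulting distributions of the sample.

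Clearly $\int\lambda_\theta\,d\pi_0=\exp(B/2)$. Since $\theta_{z\tau}$ occurs only in the $\tau$th factor,
$$F_z:=\int\exp(-\mathrm i\Theta_z)\lambda_\theta\,d\pi_0=\exp(B/2)\Big(\frac{\zeta\chi}2\Big)^\kappa2^{-pk}\sum_{j_1+\dots+j_\kappa=k}\ \prod_\tau\psi_{z\tau j_\tau},\tag{4.6}$$
where each $j_\tau$ ranges over $\mathcal J$. Hence $\int\lambda_\theta\,d\pi_z=\exp(B/2)+F_z$.

The sum in (4.6) has $\sim k^{\kappa-1}$ terms. Each equals 1 at $z$ and 0 at the other points of $\mathcal Z$. The terms indexed by $(j_\tau)$ and $(j'_\tau)$ have inner product $O(2^{-dk-d\sum_\tau|j_\tau-j'_\tau|/2})$. Therefore
$$F_z(t|z)\sim\zeta^\kappa\chi(t)^\kappa r_n,\qquad n\|F_z(t|\cdot)\|_2^2\lesssim\zeta^{2\kappa}n2^{-(2p+d)k}k^{\kappa-1}\lesssim\zeta^{2\kappa}\ell.\tag{4.7}$$

**Lemma 6** $\mathrm{KL}(\mathbb P_z,\mathbb P_0)\lesssim\zeta^{2\kappa}\ell+o(1)$, *uniformly in $z$.*

**Proof.** Revealing the $C_i$ can only increase the divergence. Fix a cell $I$, and condition on all the $(\mathbf X_i,C_i)$ and on the history before $I$. The angles for $I$ are independent of these. Let $E_*$ denote conditional expectation when the hazard is 1 on $I$, and set $dM_i^*=dN_i-Z_i\,du$.

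For a bounded complex function $f$, set
$$\mathcal E(f)=\prod_{i:\,Y_i\in I,\,\delta_i=1}f(Y_i|\mathbf X_i)\ \exp\Big(-\sum_i\int_IZ_i(u)[f(u|\mathbf X_i)-1]\,du\Big),$$
$$U(f)=\sum_i\int_If(u|\mathbf X_i)\,dM_i^*(u),\qquad V(f)=\sum_i\int_I|f(u|\mathbf X_i)-1|^2\,du.$$
Write $\mathcal E(f)=1+U(f-1)+R(f)$. Let $\mathcal E_u$ and $V_u$ be the versions of $\mathcal E(f)$ and $V(f)$ stopped at time $u$. Then $d\mathcal E_u=\mathcal E_{u-}\sum_i(f-1)\,dM_i^*$. The martingale isometry and Gronwall's inequality give $E_*|\mathcal E_u-1|^2\le\exp V_u-1$. Since $R(f)=\int_I(\mathcal E_{u-}-1)\sum_i(f-1)\,dM_i^*$, it follows that
$$E_*|R(f)|^2\le\exp V(f)-1-V(f).\tag{4.8}$$

The conditional densities of the data in $I$ under $\mathbb P_0$ and $\mathbb P_z$ are $\Phi_0=\int\mathcal E(\lambda_\theta)\,d\pi_0$ and $\Phi_0+\Phi$, where
$$\Phi=U(F_z)+\operatorname{Re}\int\exp(-\mathrm i\Theta_z)R(\lambda_\theta)\,d\pi_0.\tag{4.9}$$
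Since $1\le\lambda_\theta\lesssim1$ and $nh\to0$, we have $\Phi_0\ge1/2$. The conditional divergence is thus at most $2E_*\Phi^2$. By (4.7), after averaging over the covariates, the first term of (4.9) contributes $O(h\zeta^{2\kappa}\ell)$.

The integrand in the second term is entire and periodic in $\theta_{z0}$. We may therefore replace $\theta_{z0}$ by $\theta_{z0}-\mathrm iy$, where $\exp y=2^{p+d/2}$. This multiplies $\exp(-\mathrm i\Theta_z)$ by $2^{-(p+d/2)k}$. The shifted hazard satisfies
$$|\lambda_\theta-1|\le W:=c\prod_\tau\Big(1+\sum_{j\in\mathcal J}2^{dj/2}\psi_{z\tau j}\Big)$$
for a constant $c$. Here $\|W\|_2^2\lesssim L^{2\kappa}$ and $\|W\|_\infty^2\lesssim2^{(1+\varepsilon)dk}\le n$.

Thus $V(\lambda_\theta)\le\bar V:=\sum_ihW(\mathbf X_i)^2$. The terms of $\bar V$ are independent and $O(nh)$, and $E\bar V\lesssim nhL^{2\kappa}=o(1)$. Hence $E\exp\bar V\le\exp\{(1+O(nh))E\bar V\}$, which gives
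$$E(\exp\bar V-1-\bar V)\lesssim(nh)^2L^{4\kappa}.$$
By (4.8) and Jensen's inequality, the second term of (4.9) contributes at most a constant times
$$2^{-(2p+d)k}(nh)^2L^{4\kappa}\le hn^{-\varepsilon}L^{O(1)}.$$
The chain rule for divergence, applied over the $1/h$ cells, completes the proof. ∎

Fix $t>0$. By (4.7), passing from $\pi_0$ to $\pi_z$ raises the prior mean of $H(t|z)$ by an amount $\sim\zeta^\kappa r_n$, and leaves it unchanged at the other points of $\mathcal Z$. The cells are independent. By Hoeffding's inequality, with probability tending to one, $H(t|\cdot)$ is within $L\sqrt h=o(r_n)$ of its prior mean throughout $\mathcal Z$.

Since $H$ is bounded, an estimate of $S$ with risk below a small multiple of $\zeta^\kappa r_n$ would identify the prior with probability close to one. For small $\zeta$, Lemma 6 rules this out. When $\ell=1$, apply Pinsker's inequality to $\mathbb P_0$ and $\mathbb P_z$. When $\ell=L$, apply Fano's inequality to the $\mathbb P_z$. This proves Theorem 2.

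## 5 Proof of Theorem 3

We first show that the kernel of $Q_k$ satisfies
$$Q_k(\mathbf x,\mathbf x)\sim2^kk^{\nu-1}.\tag{5.1}$$
The upper bound follows from (3.4).

For the lower bound, $(P_1-P_0)(x,x)=\|P_1(x,\cdot)-P_0(x,\cdot)\|_2^2$ is positive, because $P_1(x,\cdot)$ vanishes on half of $[0,1]$ and $P_0(x,\cdot)$ is a nonzero polynomial. The same is true of the continuous extension to each closed half, so this quantity is bounded away from zero. Also $P_0(x,x)\ge1$. By scaling, $\Delta_l(\mathbf x,\mathbf x)\gtrsim2^{|l|}$.

Now take $\nu$ disjoint members of $\mathcal S$ of size $d$. Let $l$ be constant on each of them and zero elsewhere, with $|l|=d\lfloor k/d\rfloor$. There are $\sim k^{\nu-1}$ such vectors, and each has $e(l)=0$. This proves (5.1).

Set $n'=\lfloor n/J\rfloor$ and $\sigma^2=2^kk^{\nu-1}/n$, so that $\sigma\sim\omega_nn^{-r}L^{(\nu-1)(1-r)}$. Write
$$H_1-H(t|\mathbf x)=U+R,\qquad U=Q_k\xi(t)(\mathbf x).$$
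On $\Omega_{n'}$ we have $|R|\lesssim2^{-ak}k^{\nu-1}+L^M\epsilon_{n'}=o(\sigma)$, since $\omega_n\to\infty$. By (2.3), always $|R|\le L^{O(1)}$. Hence $(ER^4)^{1/4}=o(\sigma)$. Also $EU=0$, and (4.1) and (4.2) give $EU^4\lesssim(J\sigma^2)^2$.

To bound the variance from below, apply (2.1) to $f=Q_k(\mathbf x,\cdot)$. On $\Omega_{n'}$, for every $u$,
$$Q_k(\mathbf x,\mathbf x)=\frac1{n'}\sum_if(\mathbf X_i)\langle w_i(u),f\rangle.$$
By Markov's inequality, $\sum_if(\mathbf X_i)^2/n'\le2Q_k(\mathbf x,\mathbf x)/c_0$ with probability at least $1/2$. When both events occur, the Schwarz inequality gives $\sum_i\langle w_i(u),f\rangle^2/n'\gtrsim Q_k(\mathbf x,\mathbf x)$. The hazard is bounded below and $t>0$, so $EU^2\gtrsim J\sigma^2$.

Thus the $H_j$ are independent and identically distributed, with bias $o(\sigma)$, variance $\sim J\sigma^2$ and bounded standardized fourth moment. Since $J\to\infty$, Lyapunov's theorem applies to $\widehat H$, and Chebyshev's inequality gives $\mathrm{SE}^2/\operatorname{var}(\widehat H)\to1$ in probability. All the bounds are uniform over $\mathcal P_0$. The statement for $\widehat S$ follows by the delta method.

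## 6 Appendix. Proof of Lemma 3

Only existence is claimed, so the construction may use the unknown function
$$y(\mathbf x)=f_{\mathbf X}(\mathbf x)P(Y\ge1\mid\mathbf X=\mathbf x).$$
It is bounded away from zero by Conditions 1 and 2. Set $o_i=Z_i(1)/y(\mathbf X_i)$, and define an operator on $G$ by
$$\Gamma g=n^{-1}\sum_io_i\,g(\mathbf X_i)\,\Pi(\mathbf X_i,\cdot).$$
This is an average of independent nonnegative operators of rank one. Each has mean equal to the identity $\mathbf I$ and norm at most $R\lesssim\sup_{\mathbf x}\Pi(\mathbf x,\mathbf x)\lesssim n^{1-r}L^M$.

As in Cohen et al. (2013), we use the matrix Chernoff inequality [Tropp (2012), Theorem 1.1]:
$$P(\|\Gamma-\mathbf I\|>z)\le2\dim(G)\exp(-nz^2/(3R)),\qquad0<z\le1.$$
It shows that, with high probability, $\|\Gamma-\mathbf I\|\le n^{-r/4}$ in the $L_2$ operator norm.

By the scalar Chernoff inequality, with high probability every dyadic box of volume $v\ge2^{-K}$ contains at most $2nv/c_0$ of the $\mathbf X_i$. Assume that both events occur. The properties of the kernels $\Delta_l$ then give
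$$\sup_{\mathbf x}n^{-1}\sum_i|\Pi(\mathbf X_i,\mathbf x)|\lesssim L^M,\qquad\sup_{\mathbf x}\|\Pi(\mathbf x,\cdot)\|_1\lesssim L^M.\tag{6.1}$$

For $g\in G$ we have $\|g\|_2\le\|g\|_\infty\le n^{1/2}\|g\|_2$. Hence the norm of $(\mathbf I-\Gamma)^j$ on $(G,\|\cdot\|_\infty)$ is at most
$$\min\big\{(cL^M)^j,\ n^{1/2-jr/4}\big\}.$$
In the Neumann series for $\Gamma^{-1}$, use the first bound for $j\le2/r$ and the second for larger $j$. This yields
$$\|\Gamma^{-1}g\|_\infty\le L^{O(1)}\|g\|_\infty,\qquad g\in G.\tag{6.2}$$
Since $\langle\Gamma^{-1}g,f\rangle=\langle g,\Gamma^{-1}\Pi f\rangle$ for bounded $f$, (6.1) and (6.2) also give $\|\Gamma^{-1}g\|_1\le L^{O(1)}\|g\|_1$.

Set $w_i=o_i\,\Gamma^{-1}\Pi(\mathbf X_i,\cdot)$. These weights vanish when $Z_i(1)=0$, and (2.1) holds by the definition of $\Gamma$. Next,
$$n^{-1}\sum_i\langle w_i,g\rangle^2\lesssim n^{-1}\sum_io_i[\Gamma^{-1}g(\mathbf X_i)]^2=\langle\Gamma^{-1}g,g\rangle\le2\|g\|_2^2,$$
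which is (2.2). By (6.1) and (6.2), $\|n^{-1}\sum_i\pm w_i\|_\infty\le L^{O(1)}$ for every choice of signs, which is the first part of (2.3). The second part follows from (6.1) and the $L_1$ bound for $\Gamma^{-1}$. ∎
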